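# A LOWER BOUND AT EVERY VARIANCE FOR TWO-STAGE PROCEDURES, AND THE NEAR OPTIMALITY OF STEIN'S

Claude

*Autonomous unpublished manuscript*

Consider any two-stage procedure, with a non-random initial sample size $m$, that gives a confidence interval of width $2h$ and level at least $1-\alpha$ for a normal mean $\mu$ when the variance $\sigma^2$ is unknown. It is shown that, at every $\sigma$, the expected sample size maximized over $\mu$ is at least $c_m^2\sigma^2/h^2$, where $c_m$ is the Student quantile with $m$ degrees of freedom. Apart from truncation and rounding, this is the expected sample size of Stein's procedure with one more initial observation. Consequently, the best Stein procedure is within $1+7B/6$ observations of the best two-stage procedure for every prior under which $\log\sigma^2$ has a density bounded by $B$. An explicit equation gives the initial sample size for such a prior, at bounded additional cost. For an arbitrary class of priors on $\sigma$, the minimax regret is found up to an error of the order of one plus its square root. Stein's procedure is also shown to be admissible among two-stage procedures when coverage and expected sample size are compared separately. Parallel results hold for point estimation with bounded risk under power loss.

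Key words and Phrases: Admissibility; Bayes and restricted minimax designs; fixed-width confidence interval; initial sample size.

AMS Classification: 62L12, 62C15, 62C20

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are sampled independently from a normal population whose mean $\mu$ and variance $\sigma^2$ are both unknown. Write $\bar X_n$ and $S_n^2$ for the mean and unbiased variance estimate from the first $n$ observations. Let $c_\nu$ and $c$ be the $1-\alpha/2$ quantiles of the $t$-distribution with $\nu$ degrees of freedom and of the standard normal distribution. Stein [13] obtained coverage at least $1-\alpha$ for the interval $\bar X_{T_m}\pm h$ by extending an initial sample of size $m$ to one of size
$$T_m=\max\{m,\lceil c_{m-1}^2S_m^2/h^2\rceil\}.\tag{1}$$
With $\sigma$ known, $\eta=c^2\sigma^2/h^2$ observations would do.

Lee and Woodroofe [7] studied an experimenter who specifies only the prior mean $\eta_0$ of $\eta$. They showed that (1), with $m\approx\sqrt{\kappa\eta_0}$ and $\kappa=(1+c^2)/2$, is asymptotically minimax as $h\downarrow0$. Their least favorable priors put nearly all of their mass close to $\sigma=0$. An experimenter with a less peculiar prior might hope to gain in two ways: by changing $m$, and by replacing (1) with a rule tailored to the prior, such as one that shrinks $S_m^2$ toward a guess.

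The main result of this paper is that very little can be gained in the second way. Consider any two-stage procedure with non-random initial size $m$, total size $N$, and the required width and coverage. Then
$$\sup_\mu E_{\mu,\sigma}(N)\ \ge\ \max\Big\{m,\ \frac{c_m^2\sigma^2}{h^2}\Big\}\qquad\text{for every }\sigma.\tag{2}$$
This holds for all $m\ge2$, $h$ and $\alpha$. The sample size may depend on the whole initial sample, and the center of the interval is arbitrary. The supremum can be dropped when $N$ is translation invariant. Since $c_m^2\sigma^2/h^2$ is the mean of the variable that is rounded in $T_{m+1}$, tailoring the rule to a prior is worth at most one degree of freedom, apart from the effects of truncation and rounding.

These effects are small for smooth priors. If $\log\sigma^2$ has a density bounded by $B$ under the prior $\xi$, then
$$\int E_\sigma(T_{m+1})\,\xi\{d\sigma\}\le\sup_\mu\int E_{\mu,\sigma}(N)\,\xi\{d\sigma\}+1+\tfrac76B.\tag{3}$$
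Only $m$ remains to be chosen. At a further cost bounded in terms of $\alpha$, it may be found by rounding the solution of
$$x^2\,\xi[\eta\le x]=\kappa\eta_0.\tag{4}$$
The formula of [7] results when the probability in (4) is replaced by one.

For example, let $\alpha=.05$, $h=.1$ and $m=31$, as in [7]. At $\sigma=1$, where $\eta\approx384$, Stein's procedure takes about $417.6$ observations on average. The sharper form of (2) in Theorem 2.1 gives the lower bound $416.8$, and this applies even to a procedure designed for $\sigma=1$. If $\sigma^2$ has a standard exponential prior, then the additive term in (3) is less than $1.43$, and (4) gives an initial size of $74$.

The choice of $m$ within Stein's family was considered by Seelbinder [12] and Moshman [9]. Mukhopadhyay and Duggan [10] obtained second-order expansions when a lower bound for $\sigma$ is known. Weiss [15] compared translation equivariant two-stage intervals. He showed that the overall mean should be the center, and established some desirable properties of rules that increase with $S_m^2$. Cohen and Sackrowitz [5] and Woodroofe [17] treat Bayesian double sampling with a loss in place of the coverage guarantee. The closest lower bounds are the asymptotic ones of [7] and, for fully sequential procedures, of Woodroofe [16]. The inequality (2) appears to be new, though the tools are classical. Diffuse priors for $\mu$ are used as in the known variance problem of Stein and Wald [14], and their variances are matched as in Lehmann and Stein [8]. Lemma 3.2 is a form of the expected length optimality of Student's interval; see Pratt [11] for that circle of ideas. It is combined with the Schwarz inequality in the manner of Chapman and Robbins [4].

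The results are stated in Section 2. They include arbitrary classes of priors, point estimation, and an exact optimality property of (1) with its truncation and rounding. Four lemmas are collected in Section 3, and the proofs are completed in Section 4.

## 2. The Main Results

A *procedure* is a triple $\delta=(m,N,\hat\mu)$. Here $m\ge2$ is a non-random integer, $N\ge m$ is an integer valued function of $X_1,\dots,X_m$, and $\hat\mu$ is a function of $X_1,\dots,X_N$. Both functions may also depend on an independent randomizing variable. Throughout, $Z$ is standard normal, $jW_j$ is chi-squared with $j$ degrees of freedom and independent of $Z$, and $e_j=E\sqrt{W_j}$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Fix $h>0$ and $0<\alpha<1$, and let
$$\ell(x)=\mathbf 1\{|x|>h\}\qquad\text{or}\qquad\ell(x)=|x/h|^{2p},\quad p>0.\tag{5}$$
These are called the interval and point estimation cases. A procedure is *valid* if
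$$E_{\mu,\sigma}\,\ell(\hat\mu-\mu)\le\alpha\qquad\text{for all }\mu\text{ and }\sigma.\tag{6}$$
Define $a$ and $a_\nu$ by $E\ell(Z/\sqrt a)=\alpha=E\ell(Z/\sqrt{a_\nu W_\nu})$, and let $\eta=a\sigma^2$. For intervals, $a_\nu=c_\nu^2/h^2$. For point estimation, $a_\nu=a[E(W_\nu^{-p})]^{1/p}$, which is infinite when $\nu\le2p$. The ratio $a_\nu/a$ does not depend on $h$. By [1], 26.7.5, and Stirling's Formula,
$$\frac{a_\nu}a=1+\frac\kappa\nu+O\Big(\frac1{\nu^2}\Big),\tag{7}$$
where $\kappa=(1+c^2)/2$ in the first case and $\kappa=p+1$ in the second.

When $a_{m-1}<\infty$, let $T_m=\max\{m,\lceil a_{m-1}S_m^2\rceil\}$, and call $\delta_m=(m,T_m,\bar X_{T_m})$ a Stein procedure. It is valid, because $\sqrt{T_m}(\bar X_{T_m}-\mu)/\sigma$ is standard normal and independent of $S_m^2$. For point estimation, compare Birnbaum and Healy [2].

A *prior* is a distribution $\xi$ for $\sigma$ under which $\sigma^2$ has a finite mean. The cost and regret of a procedure are
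$$\bar n(\delta;\xi)=\sup_\mu\int E_{\mu,\sigma}(N)\,\xi\{d\sigma\},\qquad\bar r(\delta;\xi)=\bar n(\delta;\xi)-\int\eta\,d\xi.$$
For intervals, let
$$b_m=a_{m-1}\,e_{m-1}^2\Big(1+\frac1m\Big)^{(m+1)/2}\Big(1-\frac1m\Big)^{(m-1)/2}.\tag{8}$$
For point estimation, put $z=(m-1)/2$. Let $b_m=\infty$ if $z<p$, and otherwise let
$$b_m=a\exp\Big\{\int_z^{z+1}\log u\,du-\frac1p\int_{z-p}^z\log u\,du\Big\}.\tag{9}$$

**Theorem 2.1.** *If $\delta$ is valid and has initial size $m$, then for every prior $\xi$, including every point mass,*
$$\bar n(\delta;\xi)\ge\int\max\{m,b_m\sigma^2\}\,\xi\{d\sigma\}.\tag{10}$$
*Here $b_m\ge a_m$, with strict inequality when $a_m<\infty$. For intervals, also $b_m>a_{m-1}\exp\{-1/[2m(m-1)]\}$.*

This contains (2). Note that $E_\sigma(T_m)\le m+a_{m-1}\sigma^2$. Applying (10) to $\delta_m$ with $\sigma$ large, and using (7), therefore gives
$$a_{m-1}\ge b_m>a_m>a\qquad\text{whenever }a_m<\infty.\tag{11}$$

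For $x>0$ and a non-empty class $\Xi$ of priors, let
$$\rho(x;\xi)=\int\Big[(x-\eta)^++\frac{\kappa\eta}x\Big]d\xi,\qquad V(\Xi)=\inf_{x>0}\sup_{\xi\in\Xi}\rho(x;\xi).\tag{12}$$
Infima over $\delta$ are taken over all valid procedures. In the next theorem and its corollary, $C$ denotes a constant that depends only on $\alpha$ for intervals, and only on $p$ for point estimation.

**Theorem 2.2.** *i) Let $\delta$ be valid with initial size $m$, where $a_m<\infty$. If $\log\sigma^2$ has a density bounded by $B$ under $\xi$, then*
$$\bar n(\delta_{m+1};\xi)\le\bar n(\delta;\xi)+1+\tfrac76B.$$

*ii) For every $h$ and every class $\Xi$ of priors, with $V=V(\Xi)$,*
$$V-C\le\inf_\delta\sup_{\xi\in\Xi}\bar r(\delta;\xi)\le\inf_m\sup_{\xi\in\Xi}\bar r(\delta_m;\xi)\le V+5\sqrt V+C.\tag{13}$$

If $\Xi$ consists of all priors with $\int\eta\,d\xi=\eta_0$, then $\sup_\xi\rho(x;\xi)=x+\kappa\eta_0/x$. So $V=2\sqrt{\kappa\eta_0}$, the value found in [7]. The following corollary treats a single prior. In it, $m_0$ is the least integer $m\ge3$ for which $a_{m-1}<\infty$.

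**Corollary 2.1.** *Suppose that $\log\sigma^2$ has a density bounded by $B$ under $\xi$, and let $\eta_0=\int\eta\,d\xi$. Let $x_\xi$ solve (4), and put $m_\xi=\max\{m_0,\lceil x_\xi\rceil\}$. Then*
$$\rho(x_\xi;\xi)-C\le\inf_\delta\bar r(\delta;\xi)\le\bar r(\delta_{m_\xi};\xi)\le\rho(x_\xi;\xi)+C+\tfrac76B.$$

**Proof.** The function $\rho(\cdot\,;\xi)$ is convex, and its derivative vanishes at $x=x_\xi$. So the first inequality follows from (13). Let $j=m_\xi-1$. By Lemma 3.4 below,
$$\bar r(\delta_{m_\xi};\xi)\le\int(j-\eta)^+d\xi+\Big(\frac{a_j}a-1\Big)\eta_0+1+\tfrac76B.$$
Here $j\le x_\xi+m_0$, and $a_j/a-1\le\kappa/x_\xi+C/x_\xi^2$ by (7). Finally, $\eta_0/x_\xi^2\le1/\kappa$ by (4). ◇

To illustrate, hold the prior fixed and let $h\downarrow0$, so that $a\to\infty$. If $\sigma^2$ has distribution function $F$ and mean $\sigma_0^2$, then $x_\xi=as$, where $as^2F(s)=\kappa\sigma_0^2$, and
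$$\rho(x_\xi;\xi)=\frac{\kappa\sigma_0^2}s\Big[1+\frac1{sF(s)}\int_0^sF(u)\,du\Big].$$
For a gamma prior on $\sigma^2$ with shape $\gamma$, the initial size has order $a^{(\gamma+1)/(\gamma+2)}$ and the least regret has order $a^{1/(\gamma+2)}$. For the conjugate prior under which $\beta/\sigma^2$ is chi-squared with $n>2$ degrees of freedom, $\log F(s)\sim-\beta/(2s)$. Then $m_\xi\sim\beta a/(2\log a)$, and the least regret is asymptotic to $2\kappa\log a/(n-2)$.

The next result has no error term. It concerns all losses of at most polynomial growth that have the form
$$\ell(x)=\int\mathbf 1\{|x|>u\}\,\lambda\{du\},\tag{14}$$
where $\lambda$ is a non-zero measure on $(0,\infty)$. The sampling rules that it covers include (1) and the rules proposed for point estimation in [7].

**Theorem 2.3.** *Let $T=\max\{m,\lceil AS_m^{2q}\rceil\}$, where $A>0$ and $0<q\le1$. Let $(m,N,\hat\mu)$ be a procedure for which $E_{\mu,\sigma}(N)\le E_\sigma(T)$ for all $\mu$ and $\sigma$, and suppose that $(N,\hat\mu)$ is not almost surely equal to $(T,\bar X_T)$. Then for every $\sigma$ and every loss (14), there is a $\mu$ for which*
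$$E_{\mu,\sigma}\,\ell(\hat\mu-\mu)>E_{\mu,\sigma}\,\ell(\bar X_T-\mu).$$

Thus, among translation equivariant procedures with the same initial size and no greater expected sample size, $\bar X_T$ has the stochastically smallest absolute error at every variance.

**Corollary 2.2.** *For either loss in (5), $\delta_m$ is admissible in the following sense. A procedure, with any initial size, whose risk and expected sample size are nowhere larger than those of $\delta_m$ coincides with $\delta_m$ almost surely.*

**Proof.** Such a procedure is valid. If its initial size is $m'$, then $\max\{m',b_{m'}\sigma^2\}\le m+a_{m-1}\sigma^2$ for all $\sigma$, by (10). Small values of $\sigma$ show that $m'\le m$. Large values show that $b_{m'}\le a_{m-1}$, which excludes $m'<m$ by (11). So Theorem 2.3 applies. ◇

The extra degree of freedom in (2) cannot simply be removed, and the term of order $\sqrt V$ in (13) is needed.

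**Proposition 2.1.** *Consider the interval case, with any $\alpha$ and $h$.*

*i) For every $m$ there is a valid procedure with initial size $m$ for which $N$ is a function of $S_m^2$ and $\liminf_{\sigma\to\infty}E_\sigma(N)/\sigma^2<a_{m-1}$.*

*ii) There are two-point priors $\xi_n$ for which $V_n=V(\{\xi_n\})\to\infty$ and*
$$\liminf_{n\to\infty}\ \frac{\inf_m\bar r(\delta_m;\xi_n)-\inf_\delta\bar r(\delta;\xi_n)}{\sqrt{V_n}}>0.$$

Finally, a version of Theorem 2.1 holds for general smooth guarantees, provided that the sample size depends only on a variance estimate. Let $S^2$ be distributed as $\sigma^2W_\nu$, let $\eta=a\sigma^2$ for some $a>0$, and require of $t=t(S^2)\ge0$ that
$$E_\sigma K_0(t/\eta)\le K_0(1)\qquad\text{for all }\sigma.\tag{15}$$
Following [7], write $K(x)=K_0(x)+x$.

**Theorem 2.4.** *Let $K_0$ be bounded and non-increasing on $[0,\infty)$, with four continuous derivatives near $1$. Suppose that $\kappa:=K''(1)>0$ and that $\inf_{|x-1|\ge\epsilon}K(x)>K(1)$ for each $\epsilon>0$. Then there is a $C$, depending only on $K_0$, for which the following holds when $\nu\ge C$. Every $t$ satisfying (15) has*
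$$E_\sigma(t)\ge\Big(1+\frac\kappa\nu-\frac C{\nu^2}\Big)\eta\qquad\text{for every }\sigma,$$
*and the rule $t=(1+\kappa/\nu+C/\nu^2)\,aS^2$ satisfies (15).*

## 3. Preliminary Lemmas

Let $S^2$ be distributed as $\sigma^2W_\nu$. Call $Y$ a *randomized function* of $S^2$ if its conditional distribution given $S^2$ does not depend on $\sigma$. For such a $Y\ge0$ and $\theta\ge0$, the form of the gamma density shows that
$$E_\sigma(e^{-\theta S^2}Y)=(\sigma'/\sigma)^\nu E_{\sigma'}(Y),\qquad\sigma'^2=\frac{\sigma^2}{1+2\theta\sigma^2/\nu}.\tag{16}$$
Let $L_v$ be the likelihood ratio of $S^2$ for the variance $v\sigma^2$ against $\sigma^2$. Then $E_{\sigma\sqrt v}(Y)=E_\sigma(L_vY)$, and
$$E_\sigma(L_v^\theta)=\Big[\frac{v^{1-\theta}}{\theta+(1-\theta)v}\Big]^{\nu/2}\tag{17}$$
whenever the denominator is positive.

The first lemma removes $\mu$ from the problem. Fix a procedure $(m,N,\hat\mu)$ and $\tau>0$. For $\sigma^2<m\tau^2$, let $E^\tau_\sigma$ denote expectation when $\mu$ is normally distributed with mean $0$ and variance $\tau^2-\sigma^2/m$. Put $\epsilon(\sigma,\tau)=\sigma^2/(\tau^2-\sigma^2/m)$. For a loss (14), let
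$$G_\sigma(x)=E\ell(\sigma Z/\sqrt x),\qquad D_\sigma(x,y)=E\ell(y+\sigma Z/\sqrt x)-G_\sigma(x).$$
The function $D_\sigma$ is continuous. It is positive for $y\ne0$, because an interval of given length has the greatest normal probability only when it is centered at the mean.

**Lemma 3.1.** *For fixed $\tau$, $S_m^2$ is distributed as $\sigma^2W_{m-1}$ under $E_\sigma^\tau$, and $N$ is a randomized function of $S_m^2$. Moreover, with $\epsilon=\epsilon(\sigma,\tau)$,*
$$E^\tau_\sigma\,\ell(\hat\mu-\mu)=E^\tau_\sigma\Big[G_\sigma(N+\epsilon)+D_\sigma\Big(N+\epsilon,\ \hat\mu-\frac{N\bar X_N}{N+\epsilon}\Big)\Big].\tag{18}$$

**Proof.** The initial sample is determined by $S_m^2$, $\bar X_m$, and the direction of the residual vector. These are independent under $E^\tau_\sigma$. The direction is uniform, and $\bar X_m$ is normal with mean $0$ and variance $\tau^2$, whatever $\sigma$ may be. This proves the first assertion.

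The event $\{N=n\}$ is determined by $X_1,\dots,X_n$ and the randomizing variable. So the posterior distribution of $\mu$ at the end of sampling is normal, with mean $N\bar X_N/(N+\epsilon)$ and variance $\sigma^2/(N+\epsilon)$. This gives (18). ◇

**Lemma 3.2.** *Let $R\ge0$ be a randomized function of $S^2$, and suppose that $E_{\sigma_1}\Phi(R/\sigma_1)\ge1-\alpha/2$ for some $\sigma_1$. Then*
$$E_{\sigma_2}(R)\ge c_\nu e_\nu\sigma_2,\qquad\text{where }\sigma_2^2=\frac{\sigma_1^2}{1+c_\nu^2/\nu}.$$

**Proof.** By the definition of $c_\nu$, $E_{\sigma_1}\Phi(c_\nu S/\sigma_1)=1-\alpha/2$. Since $\Phi$ is concave on $[0,\infty)$,
$$0\le E_{\sigma_1}\Big[\Phi\Big(\frac R{\sigma_1}\Big)-\Phi\Big(\frac{c_\nu S}{\sigma_1}\Big)\Big]\le\frac1{\sigma_1}E_{\sigma_1}\Big[\varphi\Big(\frac{c_\nu S}{\sigma_1}\Big)(R-c_\nu S)\Big].$$
By (16) with $\theta=c_\nu^2/(2\sigma_1^2)$, the right side is a positive multiple of $E_{\sigma_2}(R-c_\nu S)$. ◇

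**Lemma 3.3.** *The constants $b_m$ satisfy the inequalities stated in Theorem 2.1.*

**Proof.** Consider intervals first, and write (8) as $b_m=a_{m-1}e_{m-1}^2f_m$. Since $(1+x)\log(1+x)+(1-x)\log(1-x)>x^2$ for $0<x<1$, it follows that $f_m>\exp\{1/(2m)\}$.

Next, let $u_j=\log e_j^2+1/(2j)$. The identity $e_{j+2}^2/e_j^2=1+1/[j(j+2)]$ shows that $u_{j+2}<u_j$. Since $u_j\to0$, every $u_j$ is positive; that is, $e_j^2>\exp\{-1/(2j)\}$. Taking $j=m-1$ gives $b_m>a_{m-1}\exp\{-1/[2m(m-1)]\}$.

The ratio $S_m^2/S_{m+1}^2$ is independent of $S_{m+1}^2$, and its distribution is free of $\sigma$. So Lemma 3.2 applies with $\nu=m$, $S=S_{m+1}$ and $R=c_{m-1}S_m$, and it gives $c_{m-1}e_{m-1}\ge c_me_m$. Hence $b_m\ge a_me_m^2f_m>a_m$.

For point estimation it may be assumed that $z\ge p$. With $\psi=\Gamma'/\Gamma$,
$$\log\frac{a_m}a=\log(z+\tfrac12)-\frac1p\int_{z-p}^z\psi(u+\tfrac12)\,du.$$
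So $\log(b_m/a_m)$ is the average over $z-p<u<z$ of
$$\big[\psi(u+\tfrac12)-\log u\big]-\Big[\log(z+\tfrac12)-\int_z^{z+1}\log y\,dy\Big].$$
Let $s(t)=2\sinh(t/2)/t$. By Gauss's integral for $\psi$ ([1], 6.3.21) and Frullani's integral for the logarithm, this difference equals
$$\int_0^\infty\Big[\frac{e^{-ut}}{s(t)}-e^{-zt-t/2}\Big]\frac{s(t)-1}t\,dt.$$
It is positive, because $u<z$ and $1<s(t)<e^{t/2}$. ◇

**Lemma 3.4.** *Let $j\ge2$ and $a_j<\infty$.*

*i) If $\log\sigma^2$ has a density bounded by $B$ under $\xi$, then*
$$\bar n(\delta_{j+1};\xi)\le\int\max\{j,a_j\sigma^2\}\,d\xi+1+\tfrac76B.$$

*ii) If $j\le n\le2j$, then for all $\sigma$, with $n/0=\infty$,*
$$E_\sigma(T_{j+1})\le\max\{n,a_j\sigma^2\}+1+\min\{\sqrt n,\ n/(n-j)\}.$$

**Proof.** With $y=a_j\sigma^2$, $E_\sigma(T_{j+1})\le1+E\max\{j,yW_j\}$. The difference $E\max\{j,yW_j\}-\max\{j,y\}$ equals $E(yW_j-j)^+$ for $y\le j$, and $E(j-yW_j)^+$ for $y>j$. By Fubini's Theorem, its integral with respect to $dy/y$ is
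$$jE(W_j-1-\log W_j)=j\big[\log(j/2)-\psi(j/2)\big]\le1+\frac1{3j}\le\frac76.$$
The bound $\log x-\psi(x)\le1/(2x)+1/(12x^2)$ used here follows from Binet's integral, [1], 6.3.21. Assertion i) follows, since $\log y$ has a density bounded by $B$.

For ii), let $y'=\max\{n,y\}$ and $U=n(1-W_j)$. Then
$$E\max\{j,yW_j\}\le y'+E(j-y'W_j)^+\le y'+E[U-(n-j)]^+.$$
Here $E(U)=0$ and $E(U^2)=2n^2/j\le4n$. It remains to use $E(U^+)=\frac12E|U|\le\sqrt n$ and the inequality $(u-d)^+\le u^2/(4d)$ for $d>0$. ◇

## 4. Proofs of the Main Results

**The Lower Bound.** In view of Lemma 3.3, Theorem 2.1 will follow from
$$\liminf_{\tau\to\infty}E^\tau_\sigma(N)\ge b_m\sigma^2\qquad\text{for every }\sigma.\tag{19}$$
Indeed, $\bar n(\delta;\xi)$ is at least the average of $\int E_{\mu,\sigma}(N)\,d\xi$ over a centered normal distribution for $\mu$ with variance $s^2$. This average is $\int E_\sigma^{\tau(\sigma)}(N)\,d\xi$, where $\tau(\sigma)^2=s^2+\sigma^2/m$. Letting $s\to\infty$ gives (10), by Fatou's Lemma and $N\ge m$.

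Fix $\sigma$, and let $\nu=m-1$. For intervals, take
$$v=1+\frac1m,\qquad\sigma_2^2=v\sigma^2,\qquad\sigma_1^2=\Big(1+\frac{c_\nu^2}\nu\Big)\sigma_2^2.$$
For $m\tau^2>\sigma_1^2$, let $M=N+\epsilon(\sigma_1,\tau)$. By (6) and (18), $E^\tau_{\sigma_1}G_{\sigma_1}(M)\le\alpha$; that is, $E^\tau_{\sigma_1}\Phi(h\sqrt M/\sigma_1)\ge1-\alpha/2$. Lemma 3.2 with $R=h\sqrt M$, the Schwarz inequality, and (17) now give
$$a_\nu e_\nu^2\,v\sigma^2\le\big[E^\tau_{\sigma_2}\sqrt M\big]^2=\big[E^\tau_\sigma(L_v\sqrt M)\big]^2\le[v(2-v)]^{-\nu/2}E^\tau_\sigma(M).$$
This says that $E^\tau_\sigma(M)\ge b_m\sigma^2$. Relation (19) follows, since $\epsilon(\sigma_1,\tau)\to0$.

For point estimation, take any $v>1$, let $\sigma_1^2=v\sigma^2$, and define $M$ as before. Now (6) and (18) give $E^\tau_\sigma(L_vM^{-p})\le(v\eta)^{-p}$. By Hölder's inequality,
$$\big[E_\sigma(L_v^{1/(p+1)})\big]^{p+1}\le E^\tau_\sigma(L_vM^{-p})\,\big[E^\tau_\sigma(M)\big]^p.$$
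So, by (17), with $z=\nu/2$,
$$\liminf_{\tau\to\infty}E^\tau_\sigma(N)\ge\eta\,v^{z+1}\Big(\frac{pv+1}{p+1}\Big)^{-z(p+1)/p}.$$
If $z>p$, take $v=(z+1)/(z-p)$. The logarithm of the coefficient of $\eta$ is then
$$(z+1)\log\frac{z+1}z-\frac{z-p}p\log\frac z{z-p},$$
which is the exponent in (9). If $z\le p$, let $v\to\infty$. The coefficient then tends to $(1+1/p)^{p+1}$ when $z=p$, in agreement with (9), and to infinity when $z<p$. This proves (19) and Theorem 2.1. ◇

Validity was used only at variances larger than $\sigma^2$. So the bound persists for $\sigma\ge\sigma_*$ if (6) is required only for $\sigma\ge\sigma_*$, as in the setting of [10].

**The Comparison with Stein's Procedure.** Part i) of Theorem 2.2 follows from (10) and Lemma 3.4 i) with $j=m$. For part ii), use (7) and (11) to choose an integer $k\ge2$, depending only on $\alpha$ or $p$, for which
$$\frac{a_j}a\ge1+\frac\kappa{j+k}\quad(j\ge2),\qquad\frac{a_j}a\le1+\frac\kappa{j-k}\quad(j>k).\tag{20}$$
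Let $\delta$ be valid with initial size $m$, and put $x=m+k$. Then
$$\max\{m,a_m\sigma^2\}-\eta\ \ge\ \max\Big\{(x-\eta)^+,\frac{\kappa\eta}x\Big\}-k\ \ge\ (x-\eta)^++\frac{\kappa\eta}x-\kappa-k,$$
because $\kappa\eta/x<\kappa$ when $\eta<x$. So, by (10),
$$\bar r(\delta;\xi)\ge\rho(m+k;\xi)-\kappa-k\tag{21}$$
for every $\xi$. This gives the first inequality in (13). The second holds because Stein procedures are valid.

For the third, take any $x>0$ for which $V_x=\sup_{\xi\in\Xi}\rho(x;\xi)$ is finite, and let
$$n=\lceil x\rceil+k,\qquad d=\Big\lfloor\frac x{2\sqrt{1+V_x}}\Big\rfloor,\qquad j=n-d.$$
Then $j\le n\le2j$ and $j-k\ge x-d\ge x/2$. By (20),
$$\max\{n,a_j\sigma^2\}-\eta\le k+1+(x-\eta)^++\Big(1+\frac{2d}x\Big)\frac{\kappa\eta}x.$$
The integral of the right side is at most $k+1+V_x+\sqrt{V_x}$ for each $\xi\in\Xi$.

If $d=0$, then $\sqrt n\le n\le2\sqrt{1+V_x}+k+1$. If $d\ge1$, then $d\ge x/(4\sqrt{1+V_x})$, so that $n/d\le4\sqrt{1+V_x}+k+1$. In either case, Lemma 3.4 ii) gives
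$$\sup_{\xi\in\Xi}\bar r(\delta_{j+1};\xi)\le V_x+5\sqrt{V_x}+2k+7.$$
Taking the infimum over $x$ completes the proof of Theorem 2.2. ◇

**Exact Optimality.** To prove Theorem 2.3, fix $\sigma$ and $\ell$, and suppose that the asserted inequality fails for every $\mu$. It will be shown that $(N,\hat\mu)=(T,\bar X_T)$ almost surely. Write $G=G_\sigma$. From (14),
$$-G'(x)=x^{-1/2}\int\frac u\sigma\,\varphi\Big(\frac{u\sqrt x}\sigma\Big)\lambda\{du\}.$$
This is a product of two completely monotone functions of $x$, and it is strictly decreasing. So $\Delta(x)=G(x)-G(x+1)$ is completely monotone and strictly decreasing.

A completely monotone function of a positive function with a completely monotone derivative is again completely monotone. By Bernstein's Theorem, it is then the Laplace transform of a positive measure. See [6], Section XIII.4, for both facts. Since $q\le1$, there is therefore a positive measure $\omega$ on $[0,\infty)$ for which
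$$g(s):=\Delta(As^q)=\int e^{-\theta s}\,\omega\{d\theta\},\qquad s>0.$$

Let $m\tau^2>\sigma^2$. By hypothesis, $E^\tau_{\sigma'}(N-m)\le E^\tau_{\sigma'}(T-m)$ for all $\sigma'\le\sigma$. So Lemma 3.1, (16), and integration with respect to $\omega$ give
$$E^\tau_\sigma[g(S_m^2)(N-m)]\le E^\tau_\sigma[g(S_m^2)(T-m)].\tag{22}$$
The right side is finite, since $g(S_m^2)\le\Delta(m)$ when $T>m$.

The increment of $G(n)+g(S_m^2)n$ from $n$ to $n+1$ is $\Delta(AS_m^{2q})-\Delta(n)$, which has the sign of $n-AS_m^{2q}$. So $T$ is almost surely the unique minimizer of this expression over integers $n\ge m$. That is,
$$J:=G(N)-G(T)+g(S_m^2)(N-T)\ge0,$$
and almost surely $J=0$ only if $N=T$. By (22), $E^\tau_\sigma(J)\le E^\tau_\sigma[G(N)-G(T)]$.

The left side of (18) is at most $E_\sigma G(T)$ by supposition, and $G(N+\epsilon)\ge G(N)-\epsilon|G'(m)|$. Hence
$$E^\tau_\sigma\Big[J+D_\sigma\Big(N+\epsilon,\ \hat\mu-\frac{N\bar X_N}{N+\epsilon}\Big)\Big]\le\epsilon|G'(m)|.$$
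The proof is finished by Blyth's method [3]. The prior variance of $\mu$ is $\sigma^2/\epsilon$. Multiply the last inequality by $\sigma\sqrt{2\pi/\epsilon}$ and let $\tau\to\infty$. By Fatou's Lemma,
$$\int_{-\infty}^\infty E_{\mu,\sigma}\big[J+D_\sigma(N,\hat\mu-\bar X_N)\big]\,d\mu=0.$$
So $N=T$ and $\hat\mu=\bar X_T$ almost surely under some $P_{\mu,\sigma}$. The same then holds for all parameter values, because the distributions of any finite sample are mutually absolutely continuous. ◇

**Other Guarantees.** For Theorem 2.4, let
$$\Psi(y)=\inf_{x\ge0}\{x-1+y[K_0(x)-K_0(1)]\},\qquad y\ge0.$$
For $y$ near $1$, the infimum is attained at the root $x(y)$ of $1+yK_0'(x)=0$ that is near $1$, and $\Psi'(y)=K_0(x(y))-K_0(1)$. So $\Psi$ has four continuous derivatives near $1$, with $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=-1/\kappa$. Also, $\Psi$ is bounded below by a linear function. Hence there are constants $C_1$ and $C_2$ for which
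$$\Psi(y)\ge-\frac{(y-1)^2}{2\kappa}+C_1(y-1)^3-C_2(y-1)^4\qquad\text{for all }y\ge0.$$

Take $v=1+2\kappa/\nu$. By (17), $E_\sigma(L_v^j)=1+j(j-1)\kappa^2/\nu+O(\nu^{-2})$ for $j=0,\dots,4$. So $L_v-1$ has second moment $2\kappa^2/\nu+O(\nu^{-2})$, and its third and fourth moments are $O(\nu^{-2})$. Condition (15) at the variance $v\sigma^2$ says that $E_\sigma\{L_v[K_0(t/(v\eta))-K_0(1)]\}\le0$. Therefore,
$$\frac{E_\sigma(t)}{v\eta}-1\ge E_\sigma\Psi(L_v)\ge-\frac\kappa\nu-O(\nu^{-2}),$$
which gives the lower bound.

In the other direction, $K_0(x)$ is at most its cubic Taylor polynomial at $1$ plus a constant multiple of $(x-1)^4$, for all $x\ge0$. So, uniformly in $0\le\beta\le2\kappa/\nu$,
$$EK_0[(1+\beta)W_\nu]-K_0(1)\le-\beta+\frac\kappa\nu+O(\nu^{-2}).$$
For a suitable $C_3$ and all large $\nu$, the right side is negative at $\beta=\kappa/\nu+C_3/\nu^2$. Since $K_0$ is non-increasing, $t=(1+\beta)aS^2$ then satisfies (15) for this and all larger $\beta$. ◇

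**Sharpness.** It remains to prove Proposition 2.1. In both constructions, $N$ is a function of the initial sample variance and $\hat\mu=\bar X_N$. So the coverage probability is $E_\sigma H(N/\eta)$, where $H(x)=2\Phi(c\sqrt x)-1$.

For i), let $\nu=m-1$, and let $w_j$ be the modulus of the characteristic function of $\log W_j$ at $1$. It is positive, since $\Gamma$ has no zeros. Also $w_{\nu+1}<w_{\nu+2}$, since $\chi^2_{\nu+1}$ is distributed as the product of $\chi^2_{\nu+2}$ and an independent beta variable. Choose $w$ strictly between these two numbers. For small $\epsilon>0$, put
$$R=c_\nu S_m\{1+\epsilon[w-\cos(\log S_m^2)]\},\qquad N=\max\{m,\lceil R^2/h^2\rceil\}.$$
Weighting the distribution of $S_m^2$ by $(c_\nu S_m/\sigma)\varphi(c_\nu S_m/\sigma)$ gives a scaled $\chi^2_{\nu+1}$ distribution, times a constant $\gamma>0$ that is free of $\sigma$. So, by Taylor's Theorem, uniformly in $\sigma$,
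$$E_\sigma\Phi(R/\sigma)\ge1-\tfrac12\alpha+\epsilon\gamma(w-w_{\nu+1})-O(\epsilon^2).$$
The procedure is therefore valid for small $\epsilon$. Weighting by $S_m^2/\sigma^2$ gives a scaled $\chi^2_{\nu+2}$ distribution. So, along a suitable geometric sequence of values of $\sigma$,
$$E_\sigma(R^2)=c_\nu^2\sigma^2[1-2\epsilon(w_{\nu+2}-w)+O(\epsilon^2)].$$
Since $N\le m+R^2/h^2$, assertion i) follows.

For ii), let $\xi_n$ give probability $\frac12$ to each of $\eta=n$ and $\eta=n^2/(2\kappa)$. For large $n$, $\rho(n;\xi_n)=n/4+\kappa/2$ and
$$\rho(x;\xi_n)\ge\frac{(x-n)^+}2+\frac{n^2}{4x}\ge\frac n4+\frac{|x-n|}4.$$
Thus $V_n=n/4+O(1)$. If $m=n+u\sqrt{2n}$ with $u$ bounded, then (7), the Central Limit Theorem, and uniform integrability give
$$\bar r(\delta_m;\xi_n)=\frac n4+\sqrt{2n}\Big[\frac12E\max\{u,Z\}-\frac u4\Big]+o(\sqrt n).$$
By (21), only bounded $u$ need be considered in minimizing over $m$. The bracket is least at $u=0$. So $\inf_m\bar r(\delta_m;\xi_n)=\bar r(\delta_n;\xi_n)+o(\sqrt n)$, and it suffices to improve on $\delta_n$ by a multiple of $\sqrt n$.

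Fix $0<\epsilon<E(Z-4)^+$. Let $j=\lfloor\epsilon\sqrt{2n}\rfloor$, let $U=(a_{n-1}S_n^2-n)/\sqrt{2n}$, and put
$$N=T_n-j\mathbf 1\{1<U<2\}+j\mathbf 1\{3<U<4\}.$$
Then $N\ge n$. Under $\xi_n$, this rule saves $\frac12j\{P[1<Z<2]-P[3<Z<4]+o(1)\}$ observations on average, which is of the required order.

To verify that it is valid for large $n$, write $\eta=n+\theta\sqrt{2n}$. There is nothing to prove for $\theta\le0$, since then $N\ge\eta$. Uniformly for $0\le\theta\le4$, $U$ converges in distribution to $\theta+Z$ and has a bounded second moment. So
$$E_\sigma H(N/\eta)\ge1-\alpha+H'(1)\sqrt{2/n}\,\big[E(Z-\theta)^+-\epsilon+o(1)\big]>1-\alpha.$$
For $\theta\ge4$, let $Y=\sigma^2Z^2/h^2$, independent of $S_n^2$. The coverage probability is that of $\delta_n$ plus $P_\sigma(A_2)-P_\sigma(A_1)$, where
$$A_1=\{1<U<2,\ T_n-j<Y\le T_n\},\qquad A_2=\{3<U<4,\ T_n<Y\le T_n+j\}.$$
The distributions of $(S_n^2,Y)$ have a monotone likelihood ratio in $(n-1)S_n^2+h^2Y$. Every value of this statistic on $A_2$ exceeds every value on $A_1$. So $P_\sigma(A_2)/P_\sigma(A_1)$ is non-decreasing in $\sigma$. At $\theta=4$ the ratio converges to $P[-1<Z<0]/P[-3<Z<-2]>1$. For large $n$, the coverage is therefore at least that of $\delta_n$ for all $\theta\ge4$. ◇
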